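# Estimating the Unseen Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the $k$ largest squared singular values of an arbitrary matrix $A$ can be estimated from $c$ columns, drawn with probabilities proportional to their squared lengths. The singular values of the sample have total error $O(\sqrt{k/c})\,\|A\|_F^2$. We prove that, for all $k$ and $c$, the optimal error is

$$\Theta\left(\min\left\{1,\sqrt{\frac{k}{c\,\log(e+k^3/c)}}\right\}\right)\|A\|_F^2 .$$

One polynomial time algorithm attains this for all $k$ at once, with no assumption on the dimensions, rank or entries of $A$. In particular, $k$ singular values can be estimated from $O(k/\log k)$ columns, although such a sample has rank $o(k)$. We also obtain optimal sample bounds, over a polynomial range of accuracies, for the cost of the best rank $k$ approximation and for the entropy of the spectrum.

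The main tool is a product of rank one unitary updates, one for each sampled column. The Fourier coefficients of its trace can stand in for the repetition counts of a discrete sample, even when no column is repeated.

**Keywords:** singular values, length-squared sampling, sample complexity, estimating the unseen

## 1. Introduction

This paper is about finding the spectrum of a matrix of which only a few columns can be read. Building on Frieze, Kannan, and Vempala (1998), the algorithm of Drineas, Frieze, Kannan, Vempala, and Vinay (2004) samples columns by squared length, rescales them, and reports the singular values and vectors of the sample. Kannan (2010) later posed the problem of finding the spectrum of the web graph as a challenge, and asked whether samples smaller than the known bounds suffice.

We determine the necessary sample size up to a constant factor. We first construct a statistic of the sampled columns whose mean depends only on the spectrum, and whose variance is small for every matrix (Section 3). We then recover the singular values from it (Section 4), and show that no method does better (Section 5).

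### 1.1. The spectrum estimation problem

Let $A\ne0$ be a real $m\times n$ matrix. Write

$$\rho=AA^T/\|A\|_F^2,\qquad \lambda_i=\sigma_i^2(A)/\|A\|_F^2 .$$

Thus $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\rho$, padded with zeros. A *sample* is a column of $A$, together with its index, picked with probability proportional to its squared length. Rescaled to a unit vector $x$, it satisfies $\mathbf E\,xx^T=\rho$. An estimator receives $m$, $n$, $\|A\|_F$ and $c$ independent samples. The best achievable error is

$$R(k,c)=\inf_{\hat\lambda}\ \sup_A\ \mathbf E\sum_{i=1}^k|\hat\lambda_i-\lambda_i| .$$

Drineas et al. use the eigenvalues of $\hat\rho=c^{-1}\sum_t x_tx_t^T$. Since $\mathbf E\|\hat\rho-\rho\|_F^2\le1/c$, the Hoffman–Wielandt and Cauchy–Schwarz inequalities give

$$\mathbf E\sum_{i=1}^k|\lambda_i(\hat\rho)-\lambda_i|\le\sqrt{k/c}. \tag{1}$$

This estimator needs $\Omega(k)$ samples. If $A=I_k$ and $c\le k/2$, it reports at least half of the singular values as zero. Our main result (Theorems 1 and 3) is that for all $k,c\ge1$,

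$$R(k,c)=\Theta\big(r(k,c)\big),\qquad r(k,c)=\min\left\{1,\sqrt{\frac{k}{c\,\log(e+k^3/c)}}\right\}. \tag{2}$$

Equivalently, for every $\epsilon$ below an absolute constant, error $\epsilon$ takes

$$\Theta\left(\frac{k}{\epsilon^2\log(e+\epsilon k)}\right)$$

samples. So the bound (1) is optimal exactly when $c=\Omega(k^3)$.

When every column is a standard basis vector, the problem is to estimate the sorted probabilities of a discrete distribution. In that case the saving of a logarithm is the well-known theorem of Valiant and Valiant (2011). Equation (2) shows that arbitrary matrices are no harder than this special case, at any accuracy. To our knowledge, no $o(k)$ sample bound was known for arbitrary matrices.

### 1.2. The continuous clustering problem and entropy

Drineas et al. relax $k$-means clustering to the Continuous Clustering Problem (CCP) of finding the best fitting $k$-dimensional subspace. Its optimal value is $\|A-A_k\|_F^2$, where $A_k$ is the best rank $k$ approximation to $A$.

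Finding a good subspace takes $\Omega(k)$ samples, as one sees from $k$ random orthonormal columns in a much larger space. Finding the optimal *value* takes fewer. For $k^{-0.99}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a constant, additive error $\epsilon\|A\|_F^2$ takes $\Theta(k/(\epsilon^2\log k))$ samples (Theorem 4).

We also estimate the von Neumann entropy $-\sum_i\lambda_i\log\lambda_i$ of any rank $d$ matrix from the optimal $O(d/(\epsilon\log d))$ samples, for $d^{-0.99}\le\epsilon\le\epsilon_0$ (Theorem 2).

### 1.3. Counting without repetitions

Estimators for discrete distributions start from the *fingerprint* of the sample: how many symbols occur once, twice, and so on. Columns in general position never repeat, and the eigenvectors that ought to serve as symbols cannot be learned from $o(k)$ samples. We use instead the polynomial

$$w\longmapsto\mathbf{Tr}\prod_t\big(I+(w-1)x_tx_t^T\big).$$

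For basis vectors, its $j$th coefficient is the number of symbols seen $j$ times. For general vectors and a Poisson number of samples, its expectation is the same as if the samples had been eigenvectors of $\rho$. For $|w|=1$ every factor is unitary, so one sample can change the trace only a little. Together these facts reduce the problem to a deconvolution in the plane.

## 2. Analytic background

Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We write $a\wedge b=\min\{a,b\}$, and $\mathrm{Poi}(\mu)$ for a Poisson variable of mean $\mu$.

**Radial functions.** We identify a function $f$ on $[0,\infty)$ with the function $y\mapsto f(|y|^2)$ on $\mathbb R^2$. Integrals and convolutions in the plane use the measure $dy/\pi$, so that the two integrals of $f$ agree. The planar Fourier transform with kernel $e^{-2\mathrm i\langle\xi,y\rangle}$ acts on radial functions by

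$$(\mathcal Hf)(t)=\int_0^\infty J_0(2\sqrt{st})\,f(s)\,ds,$$

where $J_0$ is the Bessel function. It is its own inverse and turns convolutions into products. Plancherel's theorem, applied to $f$ and to its gradient, gives

$$\int_0^\infty|\mathcal Hf|^2dt=\int_0^\infty|f|^2ds,\qquad \int_0^\infty t\,|\mathcal Hf|^2dt=\int_0^\infty s\,|f'|^2ds. \tag{3}$$

**A smoothing kernel.** Fix a real, smooth, radial function of unit $L^2$ norm supported in the disk of radius $1/2$, and let $\kappa$ be the square of its transform. Then $\kappa$ is a rapidly decreasing probability density. Its transform $\varphi(s)$ vanishes for $s\ge1$ and satisfies $|\varphi|\le1$, $|1-\varphi(s)|\lesssim s$ and $\sqrt s\,|\varphi'(s)|\lesssim1$.

For $B\ge1$, the density $\kappa_B(y)=B\kappa(\sqrt B\,y)$ on the plane has transform $\varphi_B(s)=\varphi(s/B)$. If $Y$ has density $\kappa_B$, then

$$\mathbf E|Y|^2\lesssim \frac1B,\qquad \kappa_B(y)\lesssim\frac1{B|y|^4}. \tag{4}$$

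**Laguerre polynomials.** The Laguerre polynomials $L_j$ (see Szegő, 1975) satisfy $L_j(0)=1$, $L_j'=-\sum_{i<j}L_i$, $|L_j(s)|\le e^{s/2}$ for $s\ge0$, and

$$\sum_{j\ge0}e^{-t}\frac{t^j}{j!}L_j(s)=J_0(2\sqrt{st}). \tag{5}$$

For $g(w)=\sum_jg_jw^j$ with $\sum_j|g_j|<\infty$, put $D_g(s)=\sum_jg_jL_j(s)$. The Laplace transform of $L_j$ is $(p-1)^j/p^{j+1}$. Hence, for real $\tau$,

$$\int_0^\infty e^{-s/2}D_g(s)\,e^{-\mathrm i\tau s}ds=\frac{g(w_\tau)}{1/2+\mathrm i\tau},\qquad w_\tau=\frac{\mathrm i\tau-1/2}{\mathrm i\tau+1/2}. \tag{6}$$

Note that $|w_\tau|=1$.

**The Poincaré inequality.** If $F$ is a square integrable function of a Poisson process $\eta$ with intensity measure $\theta$, then

$$\mathbf{Var}\,F\le\int\mathbf E\,|F(\eta+\delta_u)-F(\eta)|^2\,\theta(du) \tag{7}$$

(Last & Penrose, 2017, Chapter 18). For complex $F$, $\mathbf{Var}\,F$ means $\mathbf E|F-\mathbf EF|^2$.

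## 3. The fingerprint of a sample of vectors

Let $\nu=c/2$ and $P\sim\mathrm{Poi}(\nu)$, and let $x_1,\dots,x_P$ be independent rescaled samples. Put

$$\mu_i=\nu\lambda_i,\qquad N(t)=\#\{i:\mu_i>t\}.$$

Then $\int_0^\infty N=\nu$ and $N(t)\le\nu/t$. As a function on the plane, $N$ is the sum of the indicators of the centered disks of radii $\sqrt{\mu_i}$.

**Definition 1.** The *fingerprint polynomial* of the sample is

$$G(w)=\sum_jG_jw^j=\frac1{w-1}\,\mathbf{Tr}\left(\prod_{t=1}^P\big(I+(w-1)x_tx_t^T\big)-I\right).$$

If the samples are basis vectors, $G_j$ is the number of them seen more than $j$ times. In general $G_j$ is a real number and may be negative.

**Lemma 1.** *For every matrix $A$:*

*(a) $\mathbf E\,G_j=\int_0^\infty N(t)\,e^{-t}\,t^j/j!\;dt$, and $\mathbf E\,D_G=\mathcal HN$.*

*(b) Let $\Phi$ be a linear functional on polynomials. Let $\|\Phi\|_p$ be the supremum of $|\Phi(g)|$ over polynomials $g$ of degree at most $p$ with $|g|\le1$ on the unit disk. If $\|\Phi\|_p$ grows at most polynomially in $p$, then*

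$$\mathbf{Var}\,\Phi(G)\le\nu\,\mathbf E\|\Phi\|_P^2 .$$

*In particular, $\mathbf{Var}\,G(w)\le\nu$ for $|w|\le1$.*

**Proof:** Let $|w|\le1$. Each factor $I+(w-1)xx^T$ is normal, with eigenvalues $1$ and $1+(w-1)\|x\|^2$, so its 2-norm is at most $1$. Split the product at any position as $Q_1Q_2$, and insert there the factor of a new sample $x$. The change in $G$ is

$$g(w)=\mathbf{Tr}(Q_1xx^TQ_2)=x^TQ_2Q_1x .$$

This polynomial has degree at most $P$, and $|g|\le1$ on the unit disk. Inserting the samples one at a time shows that $|G|\le P$ on the disk, and hence $|G_j|\le P$.

Give each sample an independent uniform arrival time in $[0,1]$ and multiply the factors in order of arrival. This leaves the law of $G$ unchanged. It makes $G$ a function of a Poisson process of total intensity $\nu$, in which adding a point inserts one factor. Now (b) follows from (7).

For (a), the expectation of the product given $P$ is $(I+(w-1)\rho)^P$, by independence. Averaging over $P$ gives $\exp(\nu(w-1)\rho)$. Therefore

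$$\mathbf E\,G(w)=\sum_i\frac{e^{\mu_i(w-1)}-1}{w-1}=\int_0^\infty N(t)\,e^{t(w-1)}dt .$$

Comparing coefficients gives the first claim, and (5) gives the second. The bounds $|G|\le P$ and $\sum_j|G_j|\le P^2$ justify the interchanges. □

## 4. The spectrum algorithm

By Lemma 1, $D_G$ is an unbiased estimate of the Fourier transform of $N$. We invert it at low frequencies, setting

$$\hat N_B=\mathcal H(\varphi_BD_G),\qquad N_B=\mathbf E\,\hat N_B=N*\kappa_B .$$

To pass from counts to eigenvalues, let $\chi_i(u)=\min\{1,\max\{0,u-i+1\}\}$. Then $\chi_i(N(t))$ is the indicator of $t<\mu_i$, so its integral is $\mu_i$.

> **Spectrum Algorithm**
>
> **Input:** $c$ sampled columns, rescaled to unit length.
> **Output:** estimates $\hat\lambda_1,\hat\lambda_2,\dots$, equal to zero unless assigned below.
>
> 1. Let $K_0$ be the largest power of two with $K_0^3\le c$, and $K_1$ the smallest power of two with $K_1\ge c\log(e+c)$. For $i\le K_0$, set $\hat\lambda_i=\lambda_i(\hat\rho)$.
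> 2. Draw $P\sim\mathrm{Poi}(c/2)$. If $P>c$, stop. Otherwise compute $G$ from the first $P$ samples.
> 3. For $K=2K_0,4K_0,\dots,K_1$, let $B=1+\frac1{12}\log(K^3/c)$, and for $K/2<i\le K$ set
> $$\hat\lambda_i=\frac1\nu\int_0^{c/K}\chi_i\big(\hat N_B(t)\big)\,dt .$$

### 4.1. Implementation and running time

Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_P$, and let $T$ be its strictly upper triangular part. Expanding the product gives

$$G(w)=\sum_{p\ge0}(w-1)^p\,\mathbf{Tr}(T^p\Gamma)=\mathbf{Tr}\big((I-(w-1)T)^{-1}\Gamma\big). \tag{8}$$

Thus the algorithm needs only inner products of samples. The $G_j$ are found by evaluating (8) at roots of unity.

Since $B=O(\log(e+c))$, the remaining integrals have ranges, integrands and Lipschitz constants bounded by polynomials in $c$. Riemann sums evaluate them to any inverse polynomial accuracy. In total the algorithm uses $O(mc^2)+c^{O(1)}$ arithmetic operations.

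### 4.2. Error analysis

**Theorem 1.** *For every matrix $A$ and all $k,c\ge1$, the output of the Spectrum Algorithm satisfies*

$$\mathbf E\sum_{i=1}^k|\hat\lambda_i-\lambda_i|\lesssim r(k,c).$$

**Proof:** The event $P>c$ has probability at most $e^{-c/6}\lesssim c^{-1/2}\lesssim r(k,c)$. On this event the indices $i>K_0$ contribute error at most $1$. We may therefore analyze Step 3 as though $P$ samples were always available.

We use two lemmas, proved in the appendix. The first bounds the effect of smoothing, however many small eigenvalues there are. The second bounds the sampling noise.

**Lemma 2.** *For every integer $K\ge1$ and every $B\ge1$,*

$$\int_0^\infty|N_B\wedge K-N\wedge K|\,dt\lesssim\sqrt{K\nu/B}.$$

**Lemma 3.** *For every $\Lambda>0$ and every $B\ge1$,*

$$\mathbf E\int_0^\Lambda|\hat N_B-N_B|\,dt\lesssim e^B\sqrt\nu\,(1+\Lambda)^{1/4}.$$

Fix a value of $K$ in Step 3. For $i>K/2$ we have $\mu_i\le\nu/i<c/K$, so $\mu_i=\int_0^{c/K}\chi_i(N)\,dt$.

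The $\chi_i$ are nondecreasing, and $\sum_{i\le K}\chi_i(u)$ is $u$ clipped to $[0,K]$. Hence $\sum_{i\le K}|\chi_i(u)-\chi_i(v)|$ is the distance between the clipped values of $u$ and $v$. It follows that

$$\nu\sum_{K/2<i\le K}|\hat\lambda_i-\lambda_i|\le\int_0^{c/K}|\hat N_B-N_B|\,dt+\int_0^\infty|N_B\wedge K-N\wedge K|\,dt .$$

By the choice of $B$,

$$\sqrt B\,e^B\,(1+c/K)^{1/4}\lesssim(K^3/c)^{1/6}(1+c/K)^{1/4}\lesssim\sqrt K .$$

The last step is immediate if $K>c$. If $K\le c$, use $K^3>c$ to raise the exponent $1/6$ to $1/4$. So the bound of Lemma 3 is at most a constant times that of Lemma 2. Writing $\ell(K)=\log(e+K^3/c)\asymp B$, we obtain

$$\mathbf E\sum_{K/2<i\le K}|\hat\lambda_i-\lambda_i|\lesssim b(K),\qquad b(K)=\sqrt{\frac K{c\,\ell(K)}}. \tag{9}$$

For $K\le K'$ we have $\ell(K')\le\ell(K)\big(1+3\log(K'/K)\big)$, and so

$$b(K)\lesssim(K/K')^{1/4}\,b(K'). \tag{10}$$

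Also $b(K_1)\asymp1$. We now distinguish three ranges of $k$.

- If $k\le K_0$, the theorem follows from (1).
- If $K_0<k\le K_1$, the first $K_0$ indices contribute $O(b(K_0))$ by (1). Add (9) over $K<2k$. By (10) the sum is $O(b(k))$, and $b(k)\lesssim b(K_1)\lesssim1$.
- If $k>K_1$, the further indices contribute at most $1$, while $r(k,c)\asymp1$ by (10). □

The proof uses only $\|x\|\le1$ and $\sum_i\mu_i\le\nu$. Theorem 1 therefore holds for the eigenvalues of $\mathbf E\,xx^T$ for *every* distribution on the unit ball of a separable Hilbert space. By (8), it applies in particular to kernel principal component analysis with any bounded kernel.

### 4.3. Approximating the entropy

**Theorem 2.** *For every fixed $\delta>0$ there is an estimator of $H=-\sum_i\lambda_i\log\lambda_i$ from $c\ge2$ samples whose root mean square error, on every matrix of rank at most $d$, is*

$$O_\delta\left(\frac d{c\log c}+c^{-1/2+\delta}\right).$$

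**Proof:** Since $\int_0^\infty N(t)\log t\,dt=\sum_i(\mu_i\log\mu_i-\mu_i)$, we have

$$H=\log\nu-1-\frac1\nu\int_0^\infty N(t)\log t\,dt .$$

The estimator replaces $N$ by $\hat N_B$, with $B=1+\frac\delta2\log c$. If $P>c$ it outputs $0$, which adds at most $e^{-c/12}\log d$ to the error.

*Bias.* The average of $\log|y+Y|^2$ over the direction of $Y$ is $\log\max\{|y|^2,|Y|^2\}$. Since $0\le N\le d$,

$$0\le\int_0^\infty(N_B-N)\log t\,dt=\mathbf E\int_0^{|Y|^2}N(t)\log\frac{|Y|^2}t\,dt\le d\,\mathbf E|Y|^2\lesssim\frac dB .$$

*Variance.* Let $\Phi(g)=\int_0^\infty\mathcal H(\varphi_BD_g)\log t\,dt$, and note that $D_g(0)=g(1)$. The standard formula for the Fourier transform of the logarithm in the plane reads

$$\Phi(g)=-\int_0^\infty\big(\varphi_B(s)D_g(s)-g(1)e^{-s}\big)\frac{ds}s-\gamma_E\,g(1),$$

where $\gamma_E$ is Euler's constant. Let $g$ have degree at most $p$, with $|g|\le1$ on the disk. We claim that

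$$|D_g(s)-g(1)|\lesssim e^{s/2}\min\{p^2s,\ \log(p+2)\}.$$

The first bound follows from $|g_j|\le1$ and $|L_j'(s)|\le je^{s/2}$. For the second, Bernstein's inequality gives $|g(w_\tau)-g(1)|\le\min\{2,\ p/|1/2+\mathrm i\tau|\}$. So the transform (6) of $g-g(1)$ has $L^1$ norm $O(\log(p+2))$, and Fourier inversion proves the claim.

Since $\int_0^\infty|\varphi_B(s)-e^{-s}|\,ds/s\lesssim1+\log B$, the claim gives $\|\Phi\|_p\lesssim e^B\log^2(p+2)$. By Lemma 1(b), the standard deviation of $\Phi(G)/\nu$ is $O(e^Bc^{-1/2}\log^2c)=O_\delta(c^{-1/2+\delta})$. □

For discrete distributions, error $\Omega(d/(c\log d))$ is unavoidable when $c\gtrsim d/\log d$ (Jiao, Venkat, Han, & Weissman, 2015; Wu & Yang, 2016). The first step in the proof of Lemma 4 below transfers this bound to matrices. Hence Theorem 2 is optimal for $d/\log d\lesssim c\le d^{2-\delta'}$, for any fixed $\delta'>0$.

## 5. Lower bounds

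Let $R'(k,c)$ be the optimal worst case expected error in estimating $\sum_{i\le k}\lambda_i$, or equivalently $\|A-A_k\|_F^2/\|A\|_F^2$. Our hard instances for both $R$ and $R'$ are 0-1 matrices with a single 1 in each column. We use two lemmas, proved in the appendix.

**Lemma 4.** *Let $\mu$ be a random vector of nonnegative reals, of fixed length, with $\mathbf E\sum_i\mu_i\lesssim c$. Form $\mu^+$ by appending the entry $2c$, sorting in decreasing order and padding with zeros. From independent counts $\mathrm{Poi}(\mu_i)$ one can estimate*

- *the first $k$ entries of $\mu^+$, with expected total error $O(cR(k,c)+\sqrt c)$;*
- *their sum, with expected error $O(cR'(k,c)+\sqrt c)$.*

**Lemma 5.** *There are symmetric distributions $\omega_0$ on the even integers and $\omega_1$ on the odd integers, with all moments finite, such that:*

*(a) $\omega_0(0)>0$ and $\mathbf E_{\omega_0}|Z|<\mathbf E_{\omega_1}|Z|$.*

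*(b) For all real $\sigma$ and all $0<h\le1$, the laws of $\mathrm{Poi}((\sigma+hZ)^2)$ under $Z\sim\omega_0$ and $Z\sim\omega_1$ are at total variation distance $O(e^{-1/(2h^2)})$.*

### 5.1. The singular values

**Theorem 3.** *For all $k,c\ge1$, $R(k,c)\gtrsim r(k,c)$.*

**Proof:** Estimating the bias of a coin shows that $R(k,c)\ge R(1,c)\gtrsim c^{-1/2}$. We may thus assume that $k$ exceeds any given constant.

Put $\ell=\log(e+k^3/c)$ and $h=(\gamma\ell)^{-1/2}$, where $\gamma$ is a large constant. We may also assume that $c\ge kh^2$. Otherwise raise $c$ to the first integer for which $\gamma c\ell\ge k$. This cannot increase $R$, and at the new value $\gamma c\ell<2k$, so $r(k,c)\asymp1$ there.

Let

$$J=\big\lceil\sqrt{c/k}\,/h\big\rceil,\qquad W=\min\{J,k-1\},\qquad q=\lfloor(k-1)/W\rfloor .$$

Then $Jh\asymp\sqrt{c/k}$, $qW\asymp k$, and $q\le\max\{1,\sqrt{k^3/c}\}\le e^\ell$.

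For $a=1,\dots,W$, put $s_a=2(J+a)h$ and choose an independent fair bit $\alpha_a$. Group $a$ of the vector $\mu$ consists of $q$ entries $(s_a+hZ)^2$, with independent $Z\sim\omega_{\alpha_a}$. Then $\mathbf E\sum_i\mu_i\lesssim c$, and $\mu^+$ has at most $k$ nonzero entries. Let $\hat\mu$ be the estimate given by Lemma 4.

Consider the functions $f_a(t)=\max\{0,\ s_ah-|t-s_a^2|\}$. They are 1-Lipschitz and vanish outside the disjoint intervals $((s_a-h)^2,(s_a+h)^2)$. Every sum $\sum_a\pm f_a$ is therefore 1-Lipschitz, and

$$\sum_{i\le k}|\hat\mu_i-\mu_i^+|\ \ge\ \sum_{a=1}^W\Big|\sum_{i\le k}f_a(\hat\mu_i)-\sum_{i\le k}f_a(\mu^+_i)\Big|. \tag{11}$$

Fix $a$, and condition on the entries and counts of all other groups. The $a$th term of (11) becomes $|\hat X-X|$. Here $X$ is the sum of $f_a$ over group $a$, and $\hat X$ is a randomized function of the counts of that group. Let $p=\omega_0(0)$ and $\theta=pqs_ah/4$.

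- If $\alpha_a=1$, every $|s_a+hZ|$ is an odd multiple of $h$, so $X=0$.
- If $\alpha_a=0$, each entry equals $s_a^2$ with probability at least $p$. At least $pq/2$ of them do so with probability at least $p/2$, and then $X\ge2\theta$.

By Lemma 5(b), the laws of the counts in the two cases differ by $O(qe^{-\gamma\ell/2})$ in total variation. This is at most $p/4$ if $\gamma$ is large. Hence

$$\mathbf{Pr}(\hat X\ge\theta\mid\alpha_a=1)+\mathbf{Pr}(\hat X<\theta,\ X\ge2\theta\mid\alpha_a=0)\ge p/4 ,$$

and $\mathbf E|\hat X-X|\ge p\theta/8$. Summing over $a$ gives

$$cR(k,c)+\sqrt c\ \gtrsim\ qW\cdot Jh^2\ \asymp\ \sqrt{ck/\ell}.$$

Since $\ell\le\log(e+k^3)$, the term $\sqrt c$ is negligible for large $k$. □

### 5.2. The value of the continuous clustering problem

**Theorem 4.** *Fix $\delta>0$. For all sufficiently large $k$ and all $c\le k^{3-\delta}$,*

$$R'(k,c)=\Theta_\delta\left(\min\left\{1,\sqrt{\frac k{c\log k}}\right\}\right).$$

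*The lower bound holds for every $c$.*

**Proof:** The upper bound follows from Theorem 1. For the lower bound, put $h=(4\log k)^{-1/2}$ and $\sigma=\sqrt{c/k}$. As before, by raising $c$ if necessary we may assume that $\sigma/h$ exceeds a large constant.

Choose one fair bit $\alpha$. Let $\mu$ have $2(k-1)$ entries $\sigma^2+2\sigma hZ+h^2Z^2$, with independent $Z\sim\omega_\alpha$. By Lemma 5(b), the laws of the counts for $\alpha=0$ and $\alpha=1$ are at distance $O(1/k)$.

With probability $1-o(1)$ as $k\to\infty$, all of the following hold:

- The entry $2c$ is among the $k$ largest of $\mu^+$, by Markov's inequality for $\sum_i\mu_i$.
- The sum of the squares of the $Z$'s is $O(k)$.
- The larger half of the $Z$'s has sum $(k-1)(\mathbf E_{\omega_\alpha}|Z|+o(1))$, by symmetry and the law of large numbers.

In that case

$$\sum_{i\le k}\mu_i^+=2c+(k-1)\Big(\sigma^2+2\sigma h\big(\mathbf E_{\omega_\alpha}|Z|+o(1)\big)+O(h^2)\Big).$$

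By Lemma 5(a), the values for $\alpha=0$ and $\alpha=1$ differ by $\Omega(k\sigma h)$. Every estimator of the sum therefore has expected error $\Omega(\sqrt{ck/\log k})$, and Lemma 4 completes the proof. □

## 6. Related work and conclusions

**Discrete distributions.** After Valiant and Valiant (2011), Han, Jiao, and Weissman (2018) found the rate $\sqrt{k/(c\log c)}$ for the sorted probabilities of a distribution on $k$ symbols. They also located a transition near error $c^{-1/3}$. Equation (2) extends their result to all matrices, needs no bound on the support, and is tight up to constants through the transition. Our lower bounds follow their method, and that of Wu and Yang (2016), of constructing priors with indistinguishable Poisson mixtures.

**Covariance spectra.** The closest work on matrices is by Kong and Valiant (2017). They estimate spectral moments by the traces $\mathbf{Tr}(T^p\Gamma)$, which by (8) are the Taylor coefficients of $G$ at $w=1$. They obtain sublinear sample bounds when each sample is a linear image of a vector with i.i.d. coordinates, with error measured against the largest eigenvalue. The columns of an arbitrary matrix have no such structure. Our contribution is to observe that the generating function of these traces is stable on the circle $|w|=1$ for every distribution, and that its coefficients at $w=0$ form a fingerprint.

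For general distributions, the eigenvalues of the sample are analyzed by Koltchinskii and Giné (2000) and Rudelson and Vershynin (2007), among others. Swartworth and Woodruff (2025) give tight sampling bounds for the largest error in any one eigenvalue of a symmetric matrix; see also Menand, Waingarten, and Woodruff (2026). Pelecanos, Spilecki, Tang, and Wright (2026) and Fanizza, O'Donnell, and Wadhwa (2026) study spectrum estimation from quantum copies of $\rho$, which is a weaker form of access.

**Sources of the tools.** Our product at $w=0$ is the error operator of the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Products of random unitaries are used to simulate matrix exponentials by Campbell (2019). Identity (5) relates photon counts to phase space distributions in quantum optics (Cahill & Glauber, 1969). Deconvolution with band-limited kernels is classical (Stefanski & Carroll, 1990).

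**Open questions.** We have settled the worst case sample size for the total error in the top $k$ squared singular values. We have not optimized constants, and make no claim about practical sample sizes. Kannan (2010) also asks for error certificates adapted to the particular matrix, which we do not provide. Two gaps remain at very high accuracy. For the value of CCP, the bounds differ by up to $\sqrt{\log k}$ once $c\ge k^{3-o(1)}$. For entropy, the factor $c^\delta$ in Theorem 2 matters once $c\ge d^{2-o(1)}$.

## Appendix

**Proof of Lemma 2:** Write $N=U+V$, where $U=N\wedge K$ is the sum of the indicators of the $K$ largest disks. Let $U_B=U*\kappa_B$ and $V_B=V*\kappa_B$. Since $U_B\le K$,

$$U_B\le N_B\wedge K\le U_B+(V_B\wedge K).$$

Moreover $U(t)=K$ for $t<\mu_K$. Hence

$$\int_0^\infty|N_B\wedge K-U|\,dt\le\int_0^\infty|U_B-U|\,dt+\int_{\mu_K}^\infty(V_B\wedge K)\,dt. \tag{12}$$

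A disk of radius $u$ and its translate by $Y$ have a symmetric difference of area at most $4u|Y|$. By (4) and Cauchy–Schwarz, the first term of (12) is therefore

$$\lesssim\mathbf E|Y|\sum_{i\le K}\sqrt{\mu_i}\lesssim\sqrt{K\nu/B}.$$

For the second term, let $|y|^2=t>\mu_K$, and split $V_B(y)=\int V(y')\,\kappa_B(y-y')\,dy'/\pi$ into two parts.

On $|y'|\le|y|/2$, we use $\int V\le\nu$ and the pointwise bound in (4). The contribution is $O(\nu/(Bt^2))$.

On $|y'|>|y|/2$, we have $V(y')\le4\nu/t$, and $V(y')=0$ unless $|y'|\le\sqrt{\mu_K}$. The contribution is at most

$$\frac{4\nu}t\,\mathbf{Pr}\big(|Y|\ge\sqrt t-\sqrt{\mu_K}\big)\lesssim\frac\nu{B\,t\,(\sqrt t-\sqrt{\mu_K})^2}\lesssim\frac\nu{B\,(t-\mu_K)^2}.$$

Thus $V_B(t)\lesssim\nu/(B(t-\mu_K)^2)$. Since $\int_0^\infty(K\wedge a/u^2)\,du=2\sqrt{Ka}$, the second term of (12) is also $O(\sqrt{K\nu/B})$. □

**Proof of Lemma 3:** Let $\Delta=G-\mathbf EG$. Its coefficients are summable, since $\mathbf EG_j\ge0$ and $\sum_j\mathbf EG_j\le\nu$. Put $f(s)=e^{-s/2}D_\Delta(s)$ for $s\ge0$ and $f(s)=0$ for $s<0$. By (6) and Lemma 1(b), the one-dimensional Fourier transform $\tilde f$ satisfies

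$$\mathbf E|\tilde f(\tau)|^2\le\frac\nu{1/4+\tau^2}.$$

For $S\ge1$ write $f=u+v$, where $\tilde v$ is the restriction of $\tilde f$ to $|\tau|\le\sqrt S$. Then $v$ is smooth, and Plancherel's theorem on the line gives

$$\mathbf E\|f\|_2^2\lesssim\nu,\qquad\mathbf E\|u\|_2^2\lesssim\nu/\sqrt S,\qquad\mathbf E\big(\|v\|_2^2+\|v'\|_2^2\big)\lesssim\nu\sqrt S .$$

Put $\psi(s)=e^{s/2}\varphi_B(s)$ for $s\ge0$, so that

$$\hat N_B-N_B=\mathcal H(\psi f)=\mathcal H(\psi u)+\mathcal H(\psi v).$$

Each of $|\psi|$, $\sqrt s\,|\psi|$ and $\sqrt s\,|\psi'|$ is $O(e^B)$. Apply the first identity of (3) to $\psi u$ and the second to $\psi v$:

$$\mathbf E\int_0^\infty|\mathcal H(\psi u)|^2dt\lesssim\frac{e^{2B}\nu}{\sqrt S},\qquad\mathbf E\int_0^\infty t\,|\mathcal H(\psi v)|^2dt\lesssim e^{2B}\nu\sqrt S .$$

Therefore $\mathbf E\int_S^{2S}|\hat N_B-N_B|^2dt\lesssim e^{2B}\nu/\sqrt S$. By Cauchy–Schwarz,

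$$\mathbf E\int_S^{2S}|\hat N_B-N_B|\,dt\lesssim e^B\sqrt\nu\,S^{1/4}.$$

The interval $[0,1]$ contributes $O(e^B\sqrt\nu)$, by the first identity of (3) applied to $\psi f$. Summing over the powers of two $1\le S\le\Lambda$ proves the lemma. □

**Proof of Lemma 4:** We first turn an estimator for matrices into one for discrete distributions. We may assume that its outputs lie in $[0,1]$. Given a distribution $p$ on $d$ symbols, let $A$ have $n$ independent columns, each equal to $e_i$ with probability $p_i$.

The sampled indices are uniform, and they are distinct with probability at least $1-c^2/n$. When they are distinct, the sampled columns are independent draws from $p$, independent of the indices. The normalized spectrum of $A$ is its sorted vector of symbol frequencies, whose expected $\ell_1$ distance from sorted $p$ is at most $\sqrt{d/n}$.

So $c$ draws from $p$ suffice to simulate the estimator. For $n$ large, we estimate the $k$ largest probabilities with expected error at most $R(k,c)+c^{-1/2}$, for every $p$.

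Now append a simulated $\mathrm{Poi}(2c)$ count to the given counts. Condition on $\mu$, and let $M=2c+\sum_i\mu_i$. The total count $P'$ is $\mathrm{Poi}(M)$. Given $P'$, the counted symbols in random order are independent draws from a distribution with sorted probabilities $\mu^+/M$.

If $P'\ge c$, apply the estimator to the first $c$ symbols and multiply its output by $P'$. Otherwise output zero, in which case the error is at most $M\le2|P'-M|$. The expected error is at most

$$M\big(R(k,c)+c^{-1/2}\big)+2\sqrt M .$$

Averaging over $\mu$ proves the first assertion. The same argument with $R'$ proves the second. □

**Proof of Lemma 5:** Take a nonzero, smooth, even function $\beta\ge0$ supported in $[-1/2,1/2]$, and let $\omega=\tilde\beta^2$. Then $\omega$ is entire. On the real line it is even, nonnegative and rapidly decreasing, with $\omega(0)>0$. Its transform is nonnegative and supported in $[-1,1]$. By Plancherel's theorem,

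$$\int|\omega(x\pm\mathrm iy)|\,dx\lesssim e^y\qquad(y\ge0).$$

By Poisson summation, $S(\xi)=\sum_{z\in\mathbb Z}\omega(z)\cos z\xi$ is nonnegative, and $S(\pi)=0$. So $\omega$ has the same total on the even integers as on the odd integers. Scale it so that both totals are $1$, and let $\omega_0$ and $\omega_1$ be the two restrictions.

For integers $z$, Fejér's identity states that $|z|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos z\xi}{1-\cos\xi}\,d\xi$. Hence

$$\mathbf E_{\omega_0}|Z|-\mathbf E_{\omega_1}|Z|=-\frac1{2\pi}\int_{-\pi}^\pi\frac{S(\xi+\pi)}{1-\cos\xi}\,d\xi<0 .$$

This proves (a).

For (b), put $p_j(\zeta)=e^{-\zeta^2}\zeta^{2j}/j!$ and $F_j(z)=\omega(z)\,p_j(\sigma+hz)$. By Poisson summation, the difference between the two probabilities of the count $j$ is

$$\sum_{z\in\mathbb Z}(-1)^zF_j(z)=\sum_{l\ \mathrm{odd}}\tilde F_j(\pi l).$$

In the integral defining $\tilde F_j(\pi l)$, move the line of integration a distance $y\ge1/2$ off the real axis, in the direction that produces the factor $e^{-\pi|l|y}$. For real $a$ and $b$ we have $\sum_j|p_j(a+\mathrm ib)|=e^{2b^2}$. Summing over $j$ and $l$, the total variation distance is

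$$\lesssim e^{y}\,e^{2h^2y^2}\sum_{l\ \mathrm{odd}}e^{-\pi|l|y}\lesssim e^{-2y+2h^2y^2}.$$

Taking $y=1/(2h^2)$ proves (b). □
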